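\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\relu}{\textnormal{\textsc{ReLU}}}
\newcommand{\lrelu}{\textnormal{Leaky-\textsc{ReLU}}}
\newcommand{\relul}{\textnormal{\textsc{ReLU-Like}}}
\newcommand{\softplus}{\textnormal{\textsc{Softplus}}}
\newcommand{\elu}{\textnormal{\textsc{ELU}}}
\newcommand{\celu}{\textnormal{\textsc{CELU}}}
\newcommand{\selu}{\textnormal{\textsc{SELU}}}
\newcommand{\gelu}{\textnormal{\textsc{GELU}}}
\newcommand{\silu}{\textnormal{\textsc{SiLU}}}
\newcommand{\mish}{\textnormal{\textsc{Mish}}}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Minimum width of ReLU networks on compact domain:\\
a short proof using in-place addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

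\begin{document}
\maketitle

\begin{abstract}
\noindent
Kim, Min, and Park proved that $\relu$ networks of width $w$ are dense in
$L^p([0,1]^{d_x},\R^{d_y})$ if and only if $w\ge\max\{d_x,d_y,2\}$. The hard
part of their proof is to encode the input as one number when every neuron is
already occupied by an input coordinate. We replace their geometric encoder by
one observation: for piecewise linear $g$, two neurons per layer compute
$(s,y)\mapsto y+g(s)$ exactly, as long as $s$ may be destroyed. The index of a
grid cell can therefore be added directly onto an input coordinate. With a
decoder that needs no bit extraction, this gives a short, explicit, and
self-contained proof for all $d_x,d_y$ and $p\in[1,\infty)$, including the
extension to $\relul$ activation functions. The construction also comes with a
bound on the depth.
\end{abstract}

\section{Introduction}\label{sec:intro}

How narrow can a deep network be and still approximate every function? A network
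with fewer than $d_x$ neurons per layer ignores a direction of its
$d_x$-dimensional input, and one with fewer than $d_y$ misses a direction of its
$d_y$-dimensional output. A $\relu$ network with a single neuron per layer is
monotone. \citet{kim24} showed that, for $L^p$ approximation on a cube, there is
no other obstruction: the minimum width $w_{\min}$ equals $\max\{d_x,d_y,2\}$.

The natural way to prove such an upper bound is to divide the cube into small
cells, compute the index of the cell containing the input, and look up the
output in a table. This appears to require $d_x+1$ neurons, namely $d_x$ for the
input and one in which to accumulate the index. The proofs that reach width
$d_x$ use considerably more involved constructions (Table~\ref{table:summary}).
We show that the natural approach works at width $\max\{d_x,d_y,2\}$, because
the accumulator does not have to start empty.

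\begin{table}[t]
\centering\small
\caption{Constructions for $L^p$ approximation on a compact domain.}
\label{table:summary}
\smallskip
\begin{tabular}{|l|c|c|l|}
\hline
{\bf Reference} & {\bf Activation} & {\bf Width} & {\bf Main tools}\\
\hline\hline
\citet{park21} & $\relu$ & $\max\{d_x+1,d_y\}$ & spare neuron, bit extraction\\
\citet{hz26} & $\relu$ & $\max\{d_x,d_y\}+1$ & spare neuron\\
\hline
\citet{cai23} & $\lrelu$ & $\max\{d_x,d_y,2\}$ & flows of neural ODEs\\
\citet{rochau24} & $\lrelu$ & $\max\{d_x,d_y,2\}$ & approximate coding\\
\citet{shin25} & squashable & $\max\{d_x,d_y,2\}$ & filling curves\\
\citet{kim24} & $\relul$ & $\max\{d_x,d_y,2\}$ & polytope cuts, bit extraction\\
\hline\hline
{\bf This paper} & $\relul$ & $\max\{d_x,d_y,2\}$ & two explicit loops\\
\hline
\end{tabular}
\end{table}

\subsection{Related works}\label{sec:related}

{\bf Constructions with a spare neuron.}
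\citet{park21} introduced the coding scheme, in which an encoder turns the input
into a scalar, a memorizer maps it to a scalar describing the output, and a
decoder unpacks the result. Their encoder has width $d_x+1$, and their decoder
extracts binary digits. \citet{hz26} give explicit depth and parameter bounds at
width $\max\{d_x,d_y\}+1$. They attribute their extra input neuron to the
accumulation of the cell index, and ask whether comparable bounds are possible
without it.

{\bf Constructions of minimum width.}
\citet{cai23} reached width $\max\{d_x,d_y,2\}$ for $\lrelu$ through
approximation theorems for neural ODEs, and \citet{rochau24} did so by
approximating the coding scheme. \citet{shin25} treat activation functions whose
width-one networks give strictly increasing approximations of a step, a
condition that $\relu$ does not meet. For $\relu$, the only earlier proof we
know is that of \citet{kim24}. It cuts the cube into small pieces by half-spaces
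obtained from a compactness argument. It then collapses most of each piece to a
point, each time first moving the earlier points out of the way with separating
hyperplanes and generic directions. A generic projection and the memorizer and
decoder of \citet{park21} finish the construction.

{\bf Ideas we borrow.}
We keep the three stages of the coding scheme. The loop in Lemma~\ref{lem:add}
is the one with which \citet[Lemma~14]{park21} compute a piecewise linear
function of \emph{one} variable. What we add is that its accumulator may hold a
second, independent input, so that the same loop is also an encoder of width
$d_x$. The loop in Lemma~\ref{lem:write} is a max-min string in the sense of
\citet{hanin17}, and Lemma~\ref{lem:program} is their way of implementing such
strings. We describe neurons as registers following \citet{kidger20}. Encoding
shrunken grid cubes by intervals, and decoding along a curve whose first
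coordinate is the code, both appear in \citet{shin25}. The passage from $\relu$
to its variants follows \citet{kim24}, and the obstructions behind the lower
bound are those of \citet{cai23} and \citet{kim24}.

\subsection{Summary of results}

\begin{itemize}
\item We give a new proof that $w_{\min}=\max\{d_x,d_y,2\}$ for $\relu$ networks
(Theorem~\ref{thm:relu}) and for $\relul$ networks (Theorem~\ref{thm:relulike}).
No earlier result on neural networks is assumed.
\item The upper bound rests on two one-line loops, \eqref{eq:add} and
\eqref{eq:write}, each acting on two neurons. They replace all of the convex
geometry and the bit extraction described above.
\item The depth can be read off the construction. For a Lipschitz target it is
$O(\varepsilon^{-d_x})$ at error $\varepsilon$, the order that \citet{hz26}
obtain with a spare neuron. We do not study parameter norms.
\end{itemize}
The separate results of \citet{kim24} on uniform approximation and on recurrent
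networks are outside our scope.

\subsection{Organization}
Section~\ref{sec:setup} fixes notation and Section~\ref{sec:main} states the
theorems. Section~\ref{sec:ub} proves the upper bound for $\relu$,
Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:conclusion}
concludes. The appendices define the $\relul$ functions and transfer the upper
bound to them.

\section{Problem setup and notation}\label{sec:setup}

Fix $d_x,d_y\in\mathbb N$ and $p\in[1,\infty)$. For continuous
$\sigma:\R\to\R$, a \emph{$\sigma$ network} is a map
\[
f=t_L\circ\sigma\circ t_{L-1}\circ\cdots\circ\sigma\circ t_1,
\]
where $L\ge2$, each $t_\ell$ is affine, and $\sigma$ acts on each
coordinate.\footnote{Allowing $L=1$ would add only affine maps. These form a
nowhere dense subset of $L^p$, so no density statement would change.} It has
$L-1$ hidden layers, and its \emph{width} is the largest of their dimensions.
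Since unused neurons can be added, we do not distinguish width $w$ from width at
most $w$.

We write $f(x)_i$ for coordinate $i$ of $f(x)$, $\mu$ for Lebesgue measure, and
$[k]=\{1,\dots,k\}$. The space $L^p([0,1]^{d_x},\R^{d_y})$ carries the norm
$\|f\|_p=(\int\sum_i|f(x)_i|^p\,dx)^{1/p}$, and $w_{\min}$ is the least $w$ for
which $\sigma$ networks of width $w$ are dense in it.

\section{Main results}\label{sec:main}

We reprove the following two theorems, which are Theorems~1 and~2 of
\citet{kim24}.

\begin{theorem}\label{thm:relu}
For $\sigma=\relu$, we have $w_{\min}=\max\{d_x,d_y,2\}$.
\end{theorem}

The same value is attained by the $\relul$ functions defined in
Appendix~\ref{sec:activation}.

\begin{theorem}\label{thm:relulike}
We have $w_{\min}=\max\{d_x,d_y,2\}$ when $\sigma$ is $\softplus$, $\lrelu$,
$\elu$, $\celu$, or $\selu$. If $d_x+d_y\ge3$, this also holds when $\sigma$ is
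$\gelu$, $\silu$, or $\mish$.
\end{theorem}

The upper bounds carry over to every compact domain: enclose it in a cube and
extend the target by zero. The lower bounds carry over, by restriction, to every
compact domain that contains a cube.

\section{Tight upper bound on minimum width}\label{sec:ub}

Continuous functions are dense in $L^p([0,1]^{d_x},\R^{d_y})$, and an affine
rescaling of the output can be absorbed in the last layer. The upper bound in
Theorem~\ref{thm:relu} thus reduces to the next lemma.

\begin{lemma}\label{lem:ub}
For every continuous $f^*:[0,1]^{d_x}\to[0,1]^{d_y}$ and $\varepsilon>0$, some
$\relu$ network $f$ of width $w=\max\{d_x,d_y,2\}$ satisfies
$\|f-f^*\|_p\le\varepsilon$.
\end{lemma}

\subsection{Coding scheme without a spare neuron (proof of Lemma~\ref{lem:ub})}
\label{sec:coding}

A \emph{program} on real registers $z=(z_1,\dots,z_w)$ is a finite sequence of
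affine updates $z\leftarrow Az+b$ and \emph{comparisons}
\[
z_i\leftarrow\max\{z_i,\ell\}\qquad\text{or}\qquad z_i\leftarrow\min\{z_i,\ell\},
\]
where $\ell$ is an affine function of the registers other than $z_i$. We use
three facts about programs, which are proved in Section~\ref{sec:tools}.

\begin{lemma}\label{lem:program}
On any compact set of inputs, a program with $w$ registers and $m\ge1$
comparisons agrees with a $\relu$ network of width $w$ with $m$ hidden layers.
\end{lemma}

The other two facts are table lookups on a pair of registers $(s,y)$. The first
\emph{adds} a table entry to $y$ and destroys the key $s$. The second
\emph{overwrites} $y$ and keeps the key.

\begin{lemma}[Add]\label{lem:add}
Let $\mathcal I_1,\dots,\mathcal I_k$ be disjoint compact intervals of positive
length and let $c_1,\dots,c_k\in\R$. There is a two-register program with $2k$
comparisons that, on any input $(s,y)\in\mathcal I_j\times\R$ with $j\in[k]$,
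ends with $y+c_j$ in its second register.
\end{lemma}

\begin{lemma}[Write]\label{lem:write}
Let $s_1,\dots,s_k\in\R$ be distinct and let $c_1,\dots,c_k\in\R$. There is a
two-register program with $2k$ comparisons that maps $(s_j,y)$ to $(s_j,c_j)$
for all $j\in[k]$ and $y\in\R$.
\end{lemma}

{\bf The grid.}
Let $\gamma,\delta\in(0,1)$. By uniform continuity, choose $N\in\mathbb N$ such
that $\|f^*(x)-f^*(x')\|_\infty\le\gamma$ whenever $\|x-x'\|_\infty\le1/N$. The
intervals $\mathcal I_m=[m,m+1-\delta]$, $m\in\mathbb Z$, are disjoint. For
$\nu\in\{0,\dots,N-1\}^{d_x}$, define a cell and its index by
\[
\mathcal T_\nu=\{x:Nx_i\in\mathcal I_{\nu_i}\text{ for all }i\in[d_x]\},
\qquad m_\nu=\sum_{i=1}^{d_x}\nu_iN^{i-1}.
\]
The indices are distinct, and the cells have total measure
$(1-\delta)^{d_x}\ge1-d_x\delta$. Perturbing the finitely many values
$f^*(\nu/N)$, choose $v_\nu\in[0,1]^{d_y}$ with
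$\|v_\nu-f^*(\nu/N)\|_\infty\le\gamma$ whose first coordinates $v_{\nu,1}$ are
distinct.

{\bf The program.}
Load $z=(Nx_1,\dots,Nx_{d_x},0,\dots,0)\in\R^w$ and run the following steps.
After each step we record its effect on an input $x\in\mathcal T_\nu$.
\begin{enumerate}
\item \emph{Encoder.} For $i=2,\dots,d_x$, apply Lemma~\ref{lem:add} to
$(s,y)=(z_i,z_1)$ with the table $\mathcal I_j\mapsto jN^{i-1}$, $0\le j<N$. Now
\[
z_1=Nx_1+\sum_{i=2}^{d_x}\nu_iN^{i-1}\in\mathcal I_{m_\nu}.
\]
\item \emph{Memorizer.} Set $(z_1,z_2)\leftarrow(0,z_1)$, which is possible as
$w\ge2$. Apply Lemma~\ref{lem:add} to $(s,y)=(z_2,z_1)$ with the table
$\mathcal I_{m_\nu}\mapsto v_{\nu,1}$, which has one entry per cell. Now
$z_1=v_{\nu,1}$.
\item \emph{Decoder.} For $i=2,\dots,d_y$, apply Lemma~\ref{lem:write} to
$(s,y)=(z_1,z_i)$ with the table $v_{\nu,1}\mapsto v_{\nu,i}$, again with one
entry per cell. Now $(z_1,\dots,z_{d_y})=v_\nu$.
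\item \emph{Clipping.} For $i\in[d_y]$, set $z_i\leftarrow\max\{z_i,0\}$ and
$z_i\leftarrow\min\{z_i,1\}$. This leaves $v_\nu$ unchanged. Output
$(z_1,\dots,z_{d_y})$.
\end{enumerate}

{\bf The error.}
Loading and output are linear maps, so by Lemma~\ref{lem:program} this procedure
agrees on $[0,1]^{d_x}$ with a $\relu$ network $f$ of width $w$. On
$\mathcal T_\nu$ we have $f=v_\nu$, so every coordinate of $f-f^*$ has absolute
value at most $2\gamma$ there. On the rest of the cube it has absolute value at
most $1$, because of the clipping. Hence
\[
\|f-f^*\|_p^p\le d_y\big((2\gamma)^p+d_x\delta\big),
\]
which is at most $\varepsilon^p$ for small $\gamma$ and $\delta$. This proves
Lemma~\ref{lem:ub}.\qed

\medskip
Counting comparisons shows that $f$ has $2(d_x-1)N+2d_yN^{d_x}+2d_y$ hidden
layers, whatever the value of $\delta$. For a fixed Lipschitz target we may take
$N=O(1/\varepsilon)$, which gives depth $O(\varepsilon^{-d_x})$.

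\subsection{Programs and table lookups (proofs of
Lemmas~\ref{lem:program}--\ref{lem:write})}\label{sec:tools}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
All instructions are continuous, so on a compact set of inputs the registers
stay in some interval $[-C,C]$ throughout the program. We have
\[
\max\{z_i,\ell\}=\ell+\relu(z_i-\ell),\qquad
\min\{z_i,\ell\}=\ell-\relu(\ell-z_i).
\]
For each comparison, form a hidden layer from the one neuron in the relevant
identity and the $w-1$ neurons $\relu(z_j+C)=z_j+C$, $j\ne i$. Since $\ell$ is
an affine function of the latter neurons, the updated registers are an affine
function of this layer. Merging consecutive affine maps gives the network.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Let $\tau_1<\dots<\tau_{2k}$ be the endpoints of the intervals. Let $g:\R\to\R$
be the continuous function that equals $c_j$ on $\mathcal I_j$, is affine
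between consecutive intervals, and is constant on the two remaining rays. If
$a_r$ is the jump of its slope at $\tau_r$, then
\[
g(s)=b+\sum_{r=1}^{2k}a_r\max\{s,\tau_r\}
\]
for some constant $b$, since both sides are continuous and have the same slopes.
Set $y\leftarrow y+b$ and run
\begin{equation}\label{eq:add}
\text{for }r=1,\dots,2k:\qquad s\leftarrow\max\{s,\tau_r\},\qquad
y\leftarrow y+a_rs.
\end{equation}
Let $s_0$ be the initial key. As the $\tau_r$ increase, round $r$ sets the key
to $\max\{s_0,\tau_r\}$. The total added to $y$ is therefore $g(s_0)$, which is
$c_j$ if $s_0\in\mathcal I_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:write}]
Relabel so that $s_1<\dots<s_k$, and choose $M$ with $|c_r-c_j|\le M(s_r-s_j)$
for all $j<r$. Run
\begin{equation}\label{eq:write}
\text{for }r=1,\dots,k:\quad y\leftarrow\max\{y,\,c_r-M(s_r-s)\},\quad
y\leftarrow\min\{y,\,c_r+M(s_r-s)\}.
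\end{equation}
The key never changes. If $s=s_j$, then round $j$ sets $y$ to $c_j$, whatever
its previous value. By the choice of $M$, each later round leaves this value
alone.
\end{proof}

\section{Lower bound on minimum width}\label{sec:lb}

\begin{lemma}\label{lem:lb}
The $\sigma$ networks of width $w$ are not dense in $L^p([0,1]^{d_x},\R^{d_y})$
in each of these cases: (i) $w<d_x$; (ii) $w=1$ and $\sigma$ is monotone;
(iii) $w<d_y$.
\end{lemma}

This gives the lower bounds in Theorems~\ref{thm:relu} and~\ref{thm:relulike}.
Indeed, all the activation functions there are monotone except $\gelu$, $\silu$,
and $\mish$. For those three, $d_x+d_y\ge3$ already forces
$\max\{d_x,d_y\}\ge2$.

\begin{proof}
Let $f$ be a $\sigma$ network of width $w$. For any target $f^*$, H\"older's
inequality shows that $\|f-f^*\|_p$ is at least the $L^1$ norm of each
coordinate of $f-f^*$.

{\bf Cases (i) and (ii).}
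There is a Euclidean unit vector $u$ with $f(x+u/3)_1\ge f(x)_1$ for all $x$. In
case (i), take $u$ in the kernel of the linear part of $t_1$. In case (ii),
$f(x)_1$ is a monotone function of one linear form in $x$, so one of
$u=\pm(1,0,\dots,0)$ works. Let $\mathcal B$ be the open ball of radius $1/6$
about the center of the cube, and let $f^*=(\mathbf 1_{\mathcal B},0,\dots,0)$.
The ball $\mathcal B+u/3$ lies in the cube and is disjoint from $\mathcal B$, so
\[
\|f-f^*\|_p\ge\int_{\mathcal B}\big(|1-f(x)_1|+|f(x+u/3)_1|\big)\,dx
\ge\mu(\mathcal B).
\]

{\bf Case (iii).}
The range of $t_L$ lies in a hyperplane, so $a^\top f\equiv b$ for some $(a,b)$
with $\|a\|_1+|b|=1$. For $f^*(x)=(x_1,x_1^2,\dots,x_1^{d_y})$, this gives
\[
\|f-f^*\|_p\ge\int_{[0,1]^{d_x}}|a^\top(f^*-f)|\,dx
=\int_0^1|a_1s+\dots+a_{d_y}s^{d_y}-b|\,ds.
\]
The last integral is a positive continuous function of $(a,b)$ on the compact
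set $\|a\|_1+|b|=1$. It thus has a positive lower bound that does not depend
on $f$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The minimum width $\max\{d_x,d_y,2\}$ is attained by a table lookup on a uniform
grid. The encoder needs no spare neuron because each of $x_2,\dots,x_{d_x}$ can
be used up while its digit is added onto $Nx_1$. The coordinate $x_1$ need not
be rounded first, since the cells only have to land in disjoint intervals. The
decoder needs no spare neuron because its key is itself a coordinate of the
output.

\appendix

\section{Definition of activation functions}\label{sec:activation}

The $\relul$ functions are $\relu(s)=\max\{s,0\}$ and the eight functions below.
The parameters $\alpha>0$ and $\lambda>1$ are fixed, with $\alpha<1$ for
$\lrelu$. We write $s_-=\min\{s,0\}$, and $\Phi$ is the standard normal
distribution function.
\begin{align*}
\lrelu(s)&=\relu(s)+\alpha s_-, &
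\softplus(s)&=\alpha^{-1}\log(1+e^{\alpha s}),\\
\elu(s)&=\relu(s)+\alpha(e^{s_-}-1), &
\gelu(s)&=s\,\Phi(s),\\
\celu(s)&=\relu(s)+\alpha(e^{s_-/\alpha}-1), &
\silu(s)&=s/(1+e^{-s}),\\
\selu(s)&=\lambda\,\elu(s), &
\mish(s)&=s\tanh(\log(1+e^s)).
\end{align*}

\section{Proof of upper bound in Theorem~\ref{thm:relulike}}

For each of these $\sigma$, there are $\sigma$ networks $h_n:\R\to\R$ of width
one that converge to $\relu$ uniformly on compact sets. For $\lrelu$, take the
$n$-fold iterate $h_n(s)=\relu(s)+\alpha^ns_-$. In the other cases, put
$\kappa=\lambda$ for $\selu$ and $\kappa=1$ otherwise. The function
$\sigma/\kappa-\relu$ is continuous and has finite limits at $\pm\infty$, so its
absolute value is bounded by some $C$. Then $h_n(s)=\sigma(ns)/(\kappa n)$
satisfies $|h_n-\relu|\le C/n$.

Given a $\relu$ network $f$, replace every $\relu$ by $h_n$. The result is a
$\sigma$ network $f_n$ of the same width. If continuous real functions $F_n$
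converge uniformly to $F$ on the cube, then their values lie in a common compact
set, and so
\[
|h_n(F_n)-\relu(F)|\le|h_n(F_n)-\relu(F_n)|+|F_n-F|\to0
\]
uniformly. Affine maps also preserve uniform convergence. By induction over the
layers, $f_n\to f$ uniformly on the cube, and hence in $L^p$. The upper bound in
Theorem~\ref{thm:relulike} now follows from the one in
Theorem~\ref{thm:relu}.\qed

\end{document}
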